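# Blind Unmixing of Latent Parse Trees: Four States Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised parsers rely on a model of tree shape. We ask what can be learned without one. The topology of each parse tree is drawn from a completely unknown distribution, and the words are then generated by a probabilistic context-free grammar with $k$ states and $d$ word types. First, when do the sentences determine the parse trees? We prove that this happens generically, at all sentence lengths, if and only if $k\ge4$ and $d\ge4$. In that range the grammar (up to a change of basis) and the whole topology distribution are jointly identifiable, however much $k$ exceeds $d$. Second, can the grammar be estimated efficiently? For $d\ge k\ge 4$ we give a polynomial-time moment method whose guarantee is uniform over all topology distributions.

## 1 Introduction

A generative parsing model must specify which tree shapes occur and how words are produced on a given shape. Grammar induction is sensitive to the first choice, and systems often build in preferences for particular shapes [2, 3]. This raises a basic doubt about unsupervised parsing: are the induced trees determined by the text, or by the assumed distribution over shapes?

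Hsu, Kakade and Liang [1] began the study of identifiability and moment estimation for trees whose topology changes from sentence to sentence. They draw the topology uniformly at random. By a numerical Jacobian test at small sizes, they found that the probabilistic context-free grammar (PCFG) is not identifiable, while two restricted versions are locally identifiable. Their estimator, *unmixing*, inverts a mixing matrix computed from the known topology distribution. We make this distribution an unknown with no constraints. For sentences of length $L$, that adds $\Theta(4^L/L^{3/2})$ free parameters.

We show that identifiability survives, with a sharp threshold at four states and four word types. Below the threshold, every grammar admits two topology distributions that share no tree and produce the same sentence distribution. From the threshold on, sentences generically determine the joint distribution of sentences and topologies, and so the posterior over the bracketings of every sentence.

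The closest earlier results concern phylogenetic mixtures, in which each tree has its own parameters and a mixture can imitate a different tree [4]. Identifiability was proved there for trees that share deep splits [5, 6], and for sufficiently dissimilar trees in the large-tree limit [7]. These results do not cover a mixture over all binary bracketings. Our proofs use three existing ideas. Four tags per word can encode a binary tree [8]. De Bruijn sequences give witnesses for models with more states than symbols [9]. Two decompositions of a generic point must share a tangent space [10]. The main new step turns the large number of nuisance parameters to our advantage: it reduces global uniqueness to rank conditions on first derivatives, which we verify by hand for all $k$ and $d$ together.

For estimation, the spectral method for hidden Markov models [11] extends to PCFGs when topologies are observed [12]. Work on raw sentences has used a relaxation of a matrix completion problem [13], a topology fixed by the tag sequence [14], anchor words with limited ambiguity [15], or trees of uniform depth [16]. Our method, *blind unmixing*, estimates the mixing weights along with the grammar. To our knowledge it is the first efficient estimator for PCFGs that assumes nothing about the topology distribution.

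## 2 Notation

Write $[n]=\{1,\dots,n\}$. We use $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $A^\dagger$ for the pseudoinverse. A vector indexed by pairs is also regarded as a matrix.

A *topology* is either a leaf $\bullet$ or an ordered pair $(s,t)$ of topologies. The set $\mathcal T_L$ of topologies with $L$ leaves has $C_{L-1}\ge 2^{L-2}$ elements, where $C_j$ is the Catalan number. The *right comb* with $L$ leaves is $s_L=(\bullet,s_{L-1})$, with $s_1=\bullet$.

A property is *generic* if it holds outside a proper algebraic subset. Such a subset has Lebesgue measure zero.

## 3 Parsing models

A *grammar* is a triple $\theta=(\pi,B,O)$ of column-stochastic arrays: a root distribution $\pi\in\mathbb R^k$, binary productions $B\in\mathbb R^{k^2\times k}$, and emissions $O\in\mathbb R^{d\times k}$. For each length $L$ there is also a distribution $q_L$ on $\mathcal T_L$.

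To generate a sentence of length $L$, draw a topology from $q_L$ and a root state from $\pi$. Each internal node then draws the states of its children from $B$, and each leaf draws a word from $O$. Define
$$X_\bullet=O,\qquad X_{(s,t)}=(X_s\otimes X_t)B,\qquad \Psi_t=X_t\pi .$$
Thus $\Psi_t$ is the sentence distribution given topology $t$. We observe only
$$P_L=\sum_{t\in\mathcal T_L}q_L(t)\,\Psi_t .$$
We write $Q$ for $B\pi$ regarded as a $k\times k$ matrix.

All our results hold in both of the following families. With uniform $q_L$, they are the models of the same names in [1].

**PCFG.** The matrix $B$ is unrestricted.

**PCFG-I.** The two children are independent given the parent: $Be_a=T_1e_a\otimes T_2e_a$ for stochastic matrices $T_1,T_2$.

**Change of basis.** For an invertible matrix $G$, let
$$\theta^G=\bigl(G^{-1}\pi,\ (G^{-1}\otimes G^{-1})BG,\ OG\bigr).$$
This replaces $X_t$ by $X_tG$ and preserves every $\Psi_t$ [12]. If $\theta$ is positive and $G$ is near the identity with unit column sums, then $\theta^G$ is again a PCFG. Even observed topologies cannot remove this ambiguity.

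## 4 Identifiability

**Definition 1.** A set of lengths $\mathcal L$ *identifies* $(\theta,q)$ if the following holds. Whenever $(\theta',q')$ lies in the same family and gives the same $P_L$ for all $L\in\mathcal L$, the grammar $\theta'$ is a change of basis of $\theta$, and $q'_L=q_L$ for all $L\in\mathcal L$.

The competitor $(\theta',q')$ need not be generic or close to $(\theta,q)$. Identification fixes the parsing posterior $q_L(t)\Psi_t(w)/P_L(w)$ of every sentence $w$ with length in $\mathcal L$.

**Examples of non-identifiability.** Some exceptions are unavoidable. If every state copies itself to both children, all $\Psi_t$ of a given length coincide, and $q$ is invisible. If $d<k$ and only right combs occur, then $B$ enters only through $(O\otimes I)B$. This hides $(k-d)k^2$ or more dimensions of a PCFG, whereas changes of basis account for only $k(k-1)$.

**Parameter counting.** Modulo changes of basis, a PCFG has more than $k^3-k^2$ parameters. Lengths up to $L$ supply fewer than $2d^L$ numbers. Identification therefore needs lengths of at least $3\log_dk-O(1)$.

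### 4.1 Known grammar

**Theorem 1 (The threshold is four).**

1. If $k,d\ge4$, then for almost every $\theta$ and every $L$, the vectors $\{\Psi_t:t\in\mathcal T_L\}$ are linearly independent. Hence $\theta$ and $P_L$ determine $q_L$.
2. If $\min(k,d)\le3$, then for every $\theta$ and every $L\ge24$, two topology distributions with disjoint supports give the same $P_L$. Moreover, no $q_L$ of full support is determined by $\theta$ and $P_L$.

The proof uses the deterministic grammar
$$1\to2\,4,\qquad 2\to3\,4,\qquad 3\to2\,1,\qquad 4\to3\,1, \tag{1}$$
in which state $a$ emits word $a$. It is a variant of the four-tag encoding of [8]. Let $y(t,a)$ be the string produced on topology $t$ from root state $a$.

Call $2,3$ *left* words and $1,4$ *right* words. A *reduction* replaces a left word followed by a right word with their sum modulo $5$, which reverses a rule of (1). Two reducible pairs never overlap. So every string $w$ has a unique irreducible *normal form* $\operatorname{nf}(w)$, and reductions may be performed in any order.

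**Lemma 1.** The map $(t,a)\mapsto y(t,a)$ is a bijection onto the strings whose normal form is a single word of $[4]$, and $\operatorname{nf}(y(t,a))=a$.

*Proof.* Reducing along $t$ gives $a$, and any sequence of reductions ending in $a$ builds a tree. For injectivity, observe that a leaf emits a left word exactly when it is a left child. A left leaf followed by a right leaf is a pair of siblings. The string therefore reveals a pair of sibling leaves. Reduce that pair and apply induction. ∎

*Proof of Theorem 1.* Use (1) with root state $3$, and give any other states arbitrary deterministic rules. This is a PCFG-I whose vectors $\Psi_t=e_{y(t,3)}$ are distinct coordinate vectors. For each $L$, some maximal minor is therefore a nonzero polynomial on either family. A countable union of null sets is null, which proves part 1.

For part 2, every $\Psi_t$ lies in $\operatorname{range}(O)^{\otimes L}$, which has dimension at most $3^L$. We have $C_{23}=343059613650>3^{24}$, and $C_{j+1}>3C_j$ for $j>4$. So there is a relation $\sum_t c_t\Psi_t=0$ with $c\ne0$. Summing its coordinates gives $\sum_tc_t=0$. The normalized positive and negative parts of $c$ are the two distributions. A small multiple of $c$ can also be added to any $q_L$ of full support. ∎

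### 4.2 Unknown grammar

When $\theta$ is unknown, exponentially many topology weights are available to compensate for a change in the grammar. For $d=4$, their number is within a polynomial factor of the number of sentences. Our main result is that the threshold nevertheless stays the same.

**Theorem 2 (Joint identifiability).** Let $k,d\ge4$. There is an explicit $L_0=O(\log kd)$ such that the following hold for each $m\ge L_0$.

1. For almost every $(\theta,q_m,\dots,q_{3m})$ and every choice of the remaining $q_L$, any set of lengths containing $m,\dots,3m$ identifies $(\theta,q)$. For PCFG-I, the change of basis is a permutation of the states.
2. For almost every $(\theta,q_m)$, the single distribution $P_m$ is compatible with only finitely many joint distributions of sentence and topology.

The proof is in Appendix A. For fixed $d$, the order of $L_0$ is optimal for PCFGs, by the count above. Since $m$ may be arbitrarily large, no short sentences are needed.

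The idea is as follows. The distribution $P_L$ lies on the linear space $\Lambda_L=\operatorname{span}\{\Psi_t:t\in\mathcal T_L\}$. This space has exponential dimension but moves in a family of polynomial dimension. Two such spaces through a generic point lie in a common tangent space, so they nearly coincide. We show that every nontrivial perturbation of the grammar moves $\Lambda_L$ in many independent directions, which forces them to coincide exactly. Comparing adjacent lengths then recovers the operation of attaching a leaf to a tree, and from it the grammar.

| | Grammar known | Grammar unknown |
|---|---|---|
| $\min(k,d)\le3$ | No | No |
| $4\le d<k$ | Yes, for every $q$ | Yes, for almost every $q$ |
| $4\le k\le d$ | Yes, for every $q$ | Yes, for every $q$ (Theorem 3) |

*Table 1. Identifiability when all lengths are observed. "Yes" refers to almost every grammar, and "No" to every grammar.*

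## 5 Unmixing algorithms

Now let $d\ge k$. We recover the grammar from $P_1,P_2,P_3$ without knowing the probability $p$ of the topology $((\bullet,\bullet),\bullet)$.

### 5.1 Recovering the mixing weight

Assume that

**(R1)** $P_2=OQO^\top$ has rank $k$.

Let $U$ be an orthonormal basis of its column space. As in [11], the change of basis $G=(U^\top O)^{-1}$ makes the emissions observable: $\theta^G=(U^\top P_1,\bar B,U)$. Only $\bar B$ remains unknown.

Define a product on $\mathbb R^k$ by $x*y=\bar B^\top(x\otimes y)$. Define the observed multilinear forms $\mu_j(x_1,\dots,x_j)=P_j^\top(Ux_1\otimes\dots\otimes Ux_j)$. Then
$$\mu_2(x,y)=\mu_1(x*y),\qquad \mu_3(x,y,z)=p\,\mu_2(x*y,z)+(1-p)\,\mu_2(x,y*z). \tag{2}$$
Since $\mu_2$ is nondegenerate, there are unique vectors $\ell,r,u,v$ with
$$\mu_2(\ell,\cdot)=\mu_2(\cdot,r)=\mu_1,\qquad \mu_2(\cdot,u)=\mu_3(\cdot,\ell,r),\qquad \mu_2(v,\cdot)=\mu_3(\ell,r,\cdot). \tag{3}$$
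We have $\mu_2(x*\ell,r)=\mu_1(x*\ell)=\mu_2(x,\ell)$, and likewise $\mu_2(\ell,r*z)=\mu_2(r,z)$. Substituting in (2) gives
$$u=p\,\ell+(1-p)\,\ell*r,\qquad v=p\,\ell*r+(1-p)\,r .$$
Assume that

**(R2)** $\ell$, $r$ and $\ell*r$ are linearly independent.

If $\Pi$ projects onto the orthogonal complement of $\ell$ and $r$, then
$$p=\frac{\|\Pi v\|}{\|\Pi u\|+\|\Pi v\|}. \tag{4}$$

### 5.2 Recovering the productions

Once $p$ is known, (2) is a linear system $M_p\bar B=(\mu_2,\mu_3)$ with observed coefficients. We need it to have a unique solution whatever $p$ is. Let $S$ be the invertible matrix defined by $\mu_2(x,w)=\mu_2(w,Sx)$, and assume that

**(R3)** $r,Sr,\dots,S^{k-1}r$ span $\mathbb R^k$.

**Lemma 2.** Under (R1) and (R3), $M_p$ is injective for every $p\in[0,1]$.

*Proof.* Let the product $\circ$ lie in the kernel, and put $\Delta(x,y,z)=\mu_2(x\circ y,z)$. Then
$$\Delta(\cdot,\cdot,r)=0,\qquad p\,\Delta(x,y,z)=-(1-p)\,\Delta(y,z,Sx).$$
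If $p\in\{0,1\}$, then $\Delta=0$. Otherwise, three uses of the second identity give $\Delta(Sx,Sy,Sz)=\kappa\Delta(x,y,z)$ for a constant $\kappa$. So the subspace $\{z:\Delta(\cdot,\cdot,z)=0\}$ is invariant under $S$. It contains $r$, and hence is all of $\mathbb R^k$. In both cases $\circ=0$, because $\mu_2$ is nondegenerate. ∎

> **BlindUnmix**$(P_1,P_2,P_3)$:
> 1. Let $U$ be the top $k$ left singular vectors of $P_2$, and form $\mu_1,\mu_2,\mu_3$.
> 2. Solve (3), and compute $p$ from (4).
> 3. Return $\bigl(U^\top P_1,\ M_p^\dagger(\mu_2,\mu_3),\ U\bigr)$.

**Theorem 3 (Correctness of BlindUnmix).** Let $d\ge k\ge4$. Conditions (R1)–(R3) depend only on $\theta$ and hold generically. When they hold, the following are true for every $q$.

1. BlindUnmix returns a change of basis of $\theta$, and the lengths $1,2,3$ identify $(\theta,q)$.
2. There is a conditioning parameter $\gamma=\gamma(\theta)>0$ such that $\operatorname{poly}(k,d,L,1/\gamma,1/\varepsilon)\log(3/\delta)$ independent sentences of each length $1,2,3$ suffice for the following guarantee. With probability at least $1-\delta$, the output satisfies $\|\hat\Psi_t-\Psi_t\|_1\le\varepsilon$ for all topologies with at most $L$ leaves. The running time is polynomial in $k$, $d$ and the sample size.

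Appendix B defines $\gamma$ and completes the proof. For almost every $\theta$, Theorem 1 then recovers each $q_L$ by solving the linear system $P_L=\sum_tq_L(t)\Psi_t$. This last step is exponential in $L$, as is the size of $q_L$ itself.

## 6 Discussion

For the grammars considered here, a model of tree shape is not needed for identifiability. With four states and four words, the sentences already determine the distribution over trees. When $d\ge k$, the grammar can also be learned efficiently without such a model.

Several questions remain open. For $d<k$ we give no efficient algorithm. From a single length we prove finiteness but not uniqueness. Our witness distinguishes left from right children, so it does not settle the symmetric model PCFG-IE of [1]. Finally, as in [1], the topology is drawn before the states. It would be valuable to extend Theorem 2 to grammars whose states also influence the shape of the tree.

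## A Proof of Theorem 2

We work over $\mathbb C$. Let $\Theta$ be the affine space of triples $(\pi,B,O)$ with unit column sums, and let $n=\dim\Theta<k^3+kd$. A *direction* $\eta=(\dot\pi,\dot B,\dot O)$ has zero column sums, and $\partial_\eta$ is the derivative along it.

Let $\mathcal Q_L$ be the space of linear combinations of topologies in $\mathcal T_L$. We extend $X_g$ and $\Psi_g$ linearly to $g\in\mathcal Q_L$, and the pairing $(g,g')$ bilinearly. The coordinates of $\Psi_g$ sum to the total weight of $g$. Put
$$h_0=\lceil\log_2k\rceil,\qquad h=6(h_0+2),\qquad L_0=3h+\lceil\log_2n\rceil+5 .$$

### A.1 A witness with $k$ states

We use the following theorem [17]. For $1\le j\le2^{h_0}$, there is a cyclic binary sequence of length $j$ whose $j$ windows of length $h_0$ are distinct.

Call states $1,\dots,4$ *core* and the others *extra*. Choose a permutation $\sigma$ of the extra states and labels $\lambda(z)\in\{1,4\}$ such that the sequences $\lambda(z)\lambda(\sigma z)\lambda(\sigma^2z)\cdots$ have two properties:

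- their prefixes of length $h_0$ are distinct;
- each has two equal neighbors among its first $h_0+2$ terms.

With one or two extra states, use fixed points with distinct labels. With more, use a single cycle from [17]. An alternating prefix of length $h_0+2$ would then force $\sigma^2z=z$, which is impossible.

The *witness* uses (1) for core states. An extra state has the rule $z\to\lambda(z)\,\sigma(z)$ and emits the word $4$. This is a PCFG-I in which distinct states have distinct right-hand sides. Extend the notation $y(t,a)$ to all states.

If $z$ is extra and $t\ne\bullet$, then $\operatorname{nf}(y(t,z))$ consists of at least two right words. With Lemma 1, this gives
$$y(t,a)=y(t',b),\quad b\text{ core},\quad t\ne\bullet\quad\Longrightarrow\quad (t,a)=(t',b). \tag{5}$$
Fix the comb $s=s_{h+1}$ and write $y_a=y(s,a)$. These $k$ strings are distinct.

Call $w$ *grammatical* if $\operatorname{nf}(w)=3$. Call it *dead* if neither $w$ nor any one-word extension $wx$ is grammatical. Both properties depend only on the normal form.

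**Lemma 3.**

(a) A string is dead if it contains a word outside $[4]$. It is also dead if its normal form is neither $2$ nor $3$ and does not begin with $22$.

(b) If $u$ has at most three words and $z$ is extra, then every string beginning with $u\,\lambda(z)\cdots\lambda(\sigma^{h-1}z)$ is dead.

(c) Let $a$ be core, and let $v\ne a$ be an irreducible string of one or two words from $[4]$. Each context listed for $a$ below becomes grammatical when $a$ is inserted, and at least one becomes dead when $v$ is inserted.

| $a$ | context | $v=22$ | $v=23$ | $v=32$ | $v=33$ |
|---|---|---|---|---|---|
| 3 | □41 | 4 | 23 | 41 | 33 |
| 2 | □141 | 23 | 141 | 33 | 11 |
| 4 | 3□141 | 323 | 441 | 333 | 41 |
| 1 | 2□41 | 1 | – | 11 | 233 |
| 1 | 33□141 | – | 11 | – | – |

*Proof.* (a) Words outside $[4]$ never reduce. If $wx$ is grammatical, then $\operatorname{nf}(w)x$ is grammatical and can be reduced only at its last pair. Its tree is therefore a right comb, and it is one of $21,224,2231,\dots$.

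(b) Suppose that a grammatical string has such a beginning. The displayed run of $h$ right words contains at least six pairs of equal neighbors. For a position $i$ in the run, let $b_i$ be the first position below the parent of leaf $i$. That position holds a left word, so $b_i\le3$.

Since leaves $i$ and $i+1$ are both right children, $b_{i+1}\le b_i$. Equality means that the parent of $i$ is the left child of the parent of $i+1$. If $b_i=b_{i+1}=b_{i+2}$, both of these parents are left children. By (1), their states are $2$ and $3$ in some order, so words $i$ and $i+1$ differ. The sequence $b_i$ drops at most twice, and each drop exempts at most two pairs from this argument. Counting the final pair as well, the run has at most five equal pairs, a contradiction.

(c) Reduction verifies the claim about inserting $a$. The table entries are the normal forms after inserting $v$, and all are dead by (a). For $a\in\{2,3\}$, the result is also dead if $v$ begins with a right word. The two remaining cases are $\operatorname{nf}(241)=11$ and $\operatorname{nf}(3141)=441$.

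Let $a=4$, with $v$ outside the table. Then $\operatorname{nf}(3v)$ has at most two words. It is not $2$, because the only strings of length two or three that reduce to $2$ are $34,214,331$. So the case $a=2$ applies. In the same way, $a=1$ reduces to the case $a=3$, using the list $21,341,224$. ∎

### A.2 Perturbing the witness

Let $\theta_\epsilon$ be the witness with root weight $\epsilon$ on each extra state and the remaining weight on state $3$. At $\theta_0$, the space $\Lambda_L$ consists of all vectors supported on grammatical strings.

Extra states are unreachable at $\theta_0$, so we magnify their perturbations. Let $\eta_{\rm ex}$ be the part of $\eta$ in the columns of $\dot B$ and $\dot O$ indexed by extra states. Let $\eta^\epsilon$ be $\eta$ with this part divided by $\epsilon$. At the witness, define
$$\dot X_te_a=\begin{cases}\partial_\eta X_t\,e_a&a\text{ core},\\ \partial_{\eta_{\rm ex}}X_t\,e_a&a\text{ extra}.\end{cases}$$
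Core states have only core descendants. Hence $\partial_{\eta^\epsilon}\Psi_t(\theta_\epsilon)$ is a polynomial in $\epsilon$, with constant term
$$D_t(\eta)=X_t\dot\pi+\dot X_te_3+\sum_{z\text{ extra}}\dot X_te_z .$$

The entry of $D_t(\eta)$ at a string $w$ is a sum over derivations of $w$ on $t$ with one *marked* step. That step is the root choice, a production or an emission, and it contributes the corresponding entry of $\eta$. All other productions and emissions follow the witness. If the root choice is unmarked, then either the root state is $3$, or the root state and the state at the marked step are both extra.

To exclude changes of basis, define
$$\mathcal N=\{\eta:\ \dot X_s(y_b,a)=0\text{ for all }a\ne b\}.$$
This subspace has codimension at most $k(k-1)$ and is preserved by $\eta\mapsto\eta^\epsilon$. It contains $\eta_*=(e_2-e_3,0,0)$.

**Lemma 4.** Let $L\ge L_0$ and $\eta\in\mathcal N\setminus\mathbb C\eta_*$. The matrix with columns $D_t(\eta)$, $t\in\mathcal T_L$, has rank greater than $2n$ on the rows indexed by dead strings.

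*Proof.* Suppose that $\eta\in\mathcal N$ gives rank at most $2n$. We show that $\eta\in\mathbb C\eta_*$.

*Frames.* A *frame* for a state $a$ is a tree with one leaf designated as the *hole* and a word on every other leaf. One of those other leaves is designated as the *plug*.

- For core $a$, use a context from Lemma 3(c), with the tree obtained by inserting $a$. The plug is the penultimate leaf.
- For extra $a=\sigma^hz$, use the comb $s$ with words $\lambda(z)\cdots\lambda(\sigma^{h-1}z)\,\square$. The plug is the first leaf.

Among the root states $3$ and the extra states, exactly one produces the frame's words outside the plug and the hole, and it gives the hole state $a$. In a core frame, this holds because the last word is $1$, whereas an extra root produces $4$ there. In an extra frame, words $2,\dots,h$ exclude root $3$ and determine $\sigma z$.

Fill the hole with a tree $t$ and a string $v\ne y(t,a)$. Replace the plug, whose word is $x_0$, with a tree $g$ and the string $y(g',x_0)$. Here $g$ and $g'$ range over all topologies that bring the total length to $L$. The resulting entry of the matrix is
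$$1[g=g']\Bigl(\dot X_t(v,a)+\sum_{b:\ y(t,b)=v}\Gamma_b\Bigr), \tag{6}$$
where the numbers $\Gamma_b$ depend only on $\eta$ and the frame.

To see this, consider the position of the mark. It cannot lie in the plug, since the hole would then produce $y(t,a)$. So by (5), $g=g'$ and the plug has state $x_0$. Marks in the hole give the first term. For marks elsewhere, let $\Gamma_b$ be the total weight of the marked derivations on the frame that produce its words and give the plug state $x_0$ and the hole state $b$. These give the second term.

We will use fillings with at most $2(h+1)$ leaves. The plug then has at least $L-3h-1$ leaves, which allows more than $2n$ choices of $g$. So *the bracket in (6) vanishes whenever the resulting string is dead*. Deadness does not depend on $g'$.

*Three fillings.* By the definition of $\mathcal N$, the bracket takes the following values.

1. For $t=s$ and $v=y_b$ with $b\ne a$, it is $\Gamma_b$.
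2. For $t=(s,s)$ and $v=y_by_c$, where $bc$ is not the right-hand side of $a$, it is $\dot B(bc,a)+\Gamma_{a'}$. Here $a'$ is the state with right-hand side $bc$, and the term is omitted if there is no such state. Marks inside either copy of $s$ contribute zero because $\eta\in\mathcal N$.
3. For $t=\bullet$ and a word $x$ that $a$ does not emit, it is $\dot O(x,a)+\sum_{b\text{ emits }x}\Gamma_b$.

*Extra $a$.* Every resulting string has a normal form beginning with a right word, so it is dead. Filling 1 gives $\Gamma_b=0$ for all $b\ne a$. The entries of $\dot B$ and $\dot O$ in fillings 2 and 3 therefore vanish.

*Core $a$.* Any filling that contains $y_z$ with $z$ extra gives a dead string. This follows from Lemma 3(b), after reducing a preceding core string $y_b$ to $b$. Thus $\Gamma_z=0$ in every frame. It follows that $\dot B(bc,a)=0$ whenever $b$ or $c$ is extra, since $a'$ is then extra or absent.

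If $b$ and $c$ are core, choose the frame that Lemma 3(c) provides for $\operatorname{nf}(bc)$. Filling 2 is then dead. If $a'$ exists, it equals $\operatorname{nf}(bc)$, so filling 1 with $y_{a'}$ is dead in the same frame. Hence $\dot B(bc,a)=0$. Similarly, for $x\in[4]\setminus\{a\}$, the frame provided for $x$ gives $\Gamma_x=0$ and then $\dot O(x,a)=0$. For $x>4$, filling 3 is dead and gives $\dot O(x,a)=0$ directly.

*The root.* Each column of $\dot B$ and $\dot O$ now has at most one nonzero entry and sums to zero. So $\dot B=0$ and $\dot O=0$. On the trees $(g,s)$ and the strings $y((g',s),a)$, the matrix has entries $1[g=g']\dot\pi_a$. These strings are dead unless $a\in\{2,3\}$. Therefore $\eta\in\mathbb C\eta_*$. ∎

### A.3 Generic grammars

Let $g^{[j]}$ be the result of applying $g\mapsto(g,\bullet)$ a total of $j$ times. Separating the last $h$ words from the rest gives
$$\Psi_{g^{[h]}}=X_gY^\top,$$
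where the $d^h\times k$ matrix $Y$ depends only on $\theta$. Put
$$W_L=\Lambda_L+\{\partial_\eta\Psi_{q_L}:\eta\text{ a direction}\}.$$
Call a direction *trivial* if $\partial_\eta\Psi_t=0$ for all topologies $t$ of all lengths.

**Lemma 5.** Let $m\ge L_0$. For generic $\theta$ in either family and generic $q_L\in\mathcal Q_L$, the following hold.

- **(G1)** The $\Psi_t$ are linearly independent at each length $m,\dots,3m$.
- **(G2)** $X_{s_m}$ has rank $k$, and $\Lambda_{2m}\cap\operatorname{range}(X_{s_m}\otimes X_{s_m})=\mathbb C\,\Psi_{(s_m,s_m)}$.
- **(G3)** $Q$ and $Y$ have rank $k$.
- **(G4)** For each nontrivial $\eta$, the map $g\mapsto\partial_\eta\Psi_g \bmod\Lambda_m$ on $\mathcal Q_m$ has rank greater than $2n$.
- **(G5)** For $m\le L<3m$, we have $\Lambda_{L+1}\cap(W_L\otimes\mathbb C^d)=\mathbb C\,\Psi_{(q_L,\bullet)}$.
- **(G6)** If $\partial_\eta\Psi_{q_m}\in\Lambda_m$, then $\eta$ is trivial.

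*Proof.* We derive each property from Zariski-open rank conditions that hold at some PCFG-I. Both families are parametrized by affine spaces, so these conditions hold simultaneously at a generic point of either.

Theorem 1 gives (G1). For (G2), the columns of $X_{s_m}$ at $\theta_0$ are distinct coordinate vectors. By Lemma 3(b) and (1), the string $y(s_m,b)y(s_m,c)$ is grammatical only for $bc=21$. Both subspaces have maximal dimension at $\theta_0$, so their generic intersection has dimension at most one. It always contains $\Psi_{(s_m,s_m)}$.

For (G3), use a different grammar. Take states in $\mathbb Z/k$, uniform $\pi$, rules $a\to(a+1)\,a$, and emissions that follow a cyclic sequence from [17]. Then $kQ$ is a permutation matrix. The last $h$ words determine the state at the root of $g$ in $g^{[h]}$, and every state occurs there. So $Y$ has rank $k$.

For (G4), consider the condition
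$$\operatorname{rank}\bigl[(\Psi_t)_{t\in\mathcal T_m}\ \big|\ (\partial_\eta\Psi_t)_{t\in\mathcal T_m}\bigr]>|\mathcal T_m|+2n\quad\text{for all }0\ne\eta\in\mathcal N. \tag{7}$$
It is Zariski open in the parameters, because $\mathbb P(\mathcal N)$ is projective. Substitute $\theta_\epsilon$ and $\eta^\epsilon$ to obtain a family of matrices polynomial in $\epsilon$. At $\epsilon=0$, the inequality follows from Lemma 4 unless $\eta\in\mathbb C\eta_*$. It also holds for $\eta_*$, since $D_t(\eta_*)=e_{y(t,2)}-e_{y(t,3)}$. Therefore (7) holds at some $\theta_\epsilon$ with $\epsilon\ne0$, and hence generically.

Changes of basis $I+\tau H$ with $\mathbf 1^\top H=0$ give trivial directions. These form a space of dimension $k(k-1)$, because they move $X_{s_m}$ with velocity $X_{s_m}H$. By (7), this space meets $\mathcal N$ only in zero, so it is a complement of $\mathcal N$. This proves (G4).

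The last two properties use a dimension count. Suppose that a space of matrices has dimension at most $n$ and that all its nonzero members have rank greater than $n$. Then a generic vector lies in none of their kernels, since the union of those kernels has positive codimension. Applied to (G4), this gives (G6), as the open condition that $(g,\eta)\mapsto\Psi_g+\partial_\eta\Psi_{q_m}$ is injective on $\mathcal Q_m\oplus\mathcal N$.

For (G5), varying $\pi$ shows that $\operatorname{range}(X_{q_L})\subseteq W_L$. So the intersection contains $\Psi_{(q_L,\bullet)}$. It suffices to show that the linear system
$$\Psi_g=\sum_{x\in[d]}\bigl(\Psi_{g_x}+\partial_{\eta_x}\Psi_{q_L}\bigr)\otimes e_x,\qquad g\in\mathcal Q_{L+1},\ g_x\in\mathcal Q_L,\ \eta_x\in\mathcal N,$$
has a solution space of dimension at most one. As before, we may check this at $\epsilon=0$, with $D_{q_L}(\eta_x)$ in place of the derivative.

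Evaluate the system at strings $ux$. Taking $u$ dead shows that $D_{q_L}(\eta_x)$ vanishes on dead strings. For generic $q_L$, Lemma 4 and the dimension count then give $\eta_x=\beta_x\eta_*$ for scalars $\beta_x$. If $\operatorname{nf}(u)=3$, then $ux$ is never grammatical, so $g_x=\beta_xq_L$. If $\operatorname{nf}(u)=2$, then $ux$ is grammatical only for $x=1$, so $\beta_x=0$ for $x\ne1$. The single scalar $\beta_1$ now determines the solution. ∎

### A.4 From ranks to global uniqueness

Let $Z$ be the product of the complex parameter space of the chosen family with $\mathcal Q=\bigoplus_{L=m}^{3m}\mathcal Q_L$. Let $\Phi(\theta,q)=\Psi_q$, and let $\mathcal V$ be the Zariski closure of $\Phi(Z)$. Let $Z^\circ$ be a dense open set on which Lemma 5 holds.

We use generic smoothness and the theorem on fiber dimensions [18, Corollary III.10.7 and Exercise II.3.22]. They give a dense open set $\mathcal V^\circ$ of smooth points of $\mathcal V$ with two properties. The differential $d\Phi$ maps onto the tangent space of $\mathcal V$ at every point over $\mathcal V^\circ$, and $Z^\circ$ is dense in every fiber over $\mathcal V^\circ$.

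Fix $(\theta,q)\in Z^\circ$ with $f=\Phi(\theta,q)\in\mathcal V^\circ$. Let $(\theta',q')\in Z^\circ$ have the same image. Primes denote quantities computed from $\theta'$. Write $\Lambda=\bigoplus_L\Lambda_L$.

**Step 1: the spans coincide.** The tangent space $W$ of $\mathcal V$ at $f$ contains $\Lambda$ and $\Lambda'$. These have equal dimension, and $\dim W\le\dim\Lambda+n$. Hence $\Lambda\cap\Lambda'$ has codimension at most $n$ in $\Lambda$.

Take $u\in\Lambda'$ and write $u=\partial_\eta\Psi_q+\Psi_r$, where $r\in\mathcal Q$ and $\eta$ is the velocity of a curve $\theta(\alpha)$ in the family. Take any $v=\Psi_g\in\Lambda\cap\Lambda'$, and any polynomial $F$ vanishing on $\mathcal V$. Differentiating
$$F\bigl(\Psi_{q+\alpha r+\beta g}(\theta(\alpha))\bigr)=0$$
in $\alpha$ and $\beta$ at zero gives
$$d^2F_f(u,v)+dF_f(\partial_\eta\Psi_g)=0 .$$
The first term vanishes, because $f$, $u$ and $v$ lie in the linear space $\Lambda'\subseteq\mathcal V$. Since $F$ was arbitrary, $\partial_\eta\Psi_g\in W$.

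This holds for $g$ in a subspace of codimension at most $n$, and $\dim W/\Lambda\le n$. So $g\mapsto\partial_\eta\Psi_g\bmod\Lambda$ has rank at most $2n$. By (G4), $\eta$ is trivial, and thus $u\in\Lambda$. Therefore $\Lambda'=\Lambda$.

By (G1), there is now a linear automorphism $c$ of $\mathcal Q$ with $\Psi'_{c(g)}=\Psi_g$. It preserves length and total weight.

**Step 2: $c$ respects attaching a leaf.** For generic $g\in\mathcal Q$, the point $(\theta,g)$ lies in the open set $Z^\circ\cap\Phi^{-1}(\mathcal V^\circ)$, because $(\theta,q)$ does. The point $(\theta',c(g))$ has the same image. Varying $\pi'$ there produces tangent vectors to $\mathcal V$. Their components of length $L$ show that $\operatorname{range}(X'_{c(g_L)})\subseteq W_L$, where $W_L$ is computed at $(\theta,g_L)$. Consequently
$$\Psi'_{(c(g_L),\bullet)}\in\Lambda_{L+1}\cap(W_L\otimes\mathbb C^d).$$
By (G5), this vector is a multiple of $\Psi_{(g_L,\bullet)}$. Comparing total weights shows that the multiple is one. By linearity,
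$$c\bigl((g,\bullet)\bigr)=(c(g),\bullet)\qquad\text{for all }g\in\mathcal Q_L,\ m\le L<3m. \tag{8}$$

**Step 3: the change of basis.** Iterating (8) gives
$$X'_{c(g)}Y'^\top=X_gY^\top\qquad\text{for }g\in\mathcal Q_L,\ m\le L\le2m .$$
By (G3), $X'_{c(g)}=X_gG$ with the fixed matrix $G=Y^\top(Y'^\top)^\dagger$. For $g=s_m$, the displayed product has rank $k$, so $G$ is invertible. Column sums give $\mathbf 1^\top G=\mathbf 1^\top$. Apply the change of basis $G^{-1}$ to $\theta'$, so that $X'_{c(g)}=X_g$.

Choose $g\in\mathcal Q_{2m}$ with $c(g)=(c(s_m),c(s_m))$. Then
$$X_g=(X_{s_m}\otimes X_{s_m})B' .$$
By (G2), $\Psi_g$ is a multiple of $\Psi_{(s_m,s_m)}$. By (G1) and total weights, $g=(s_m,s_m)$. Since $X_{s_m}$ is injective, $B'=B$.

Next, $X_{s_m}\pi'=\Psi'_{c(s_m)}=X_{s_m}\pi$ gives $\pi'=\pi$. Finally, (8) gives $X_{s_m}QO'^\top=X_{s_m}QO^\top$, so $O'=O$. Thus the original $\theta'$ equals $\theta^G$.

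**Step 4: arbitrary competitors.** We have shown that $q'=q$, and $\Psi'_t=\Psi_t$ for every $t$, on a dense subset of the fiber. These are closed conditions, so they hold on the whole fiber. For any competitor, the equality $X'_{s_m}Y'^\top=X_{s_m}Y^\top$ forces $Y'$ to have rank $k$. Step 3, with $c$ the identity, then gives $\theta'=\theta^G$. Theorem 1 determines $q_L$ at every other observed length.

For PCFG-I, the columns of $B'$ are matrices of rank one, and hence so are the columns $T_1\operatorname{diag}(Ge_a)T_2^\top$ of $BG$. The matrices $T_1$ and $T_2$ are invertible because $Q=T_1\operatorname{diag}(\pi)T_2^\top$ is. So each column of $G$ has one nonzero entry, and $G$ is a permutation.

Identification is unaffected by rescaling each $q_L$. The exceptional set therefore remains null when the $q_L$ are normalized to be distributions. This proves part 1.

For part 2, use the same setup with $\mathcal Q=\mathcal Q_m$. By (G1) and (G6), a vector in the kernel of $d\Phi$ at a generic point changes neither $q_m$ nor any $\Psi_t$ to first order. Such points are dense in a generic fiber. So $q_m$ and all $\Psi_t$ are constant on each of its finitely many irreducible components. ∎

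## B Proof of Theorem 3

**Genericity.** Conditions (R1)–(R3) are Zariski open and unchanged by a change of basis. We check them in the state basis, on two PCFG-I examples with an injective $O$. Both examples satisfy (R1).

For (R2), take states in $\mathbb Z/k$ and rules $a\to(a+1)(a-1)$. Then
$$\ell_a=\frac{\pi_{a-2}}{\pi_{a-1}},\qquad r_a=\frac{\pi_{a+2}}{\pi_{a+1}},\qquad (\ell*r)_a=\frac{\pi_{a-1}\pi_{a+1}}{\pi_a^2}.$$
Give state $0$ twice the root probability of each other state. On coordinates $-1,0,1$, the three vectors are $(1,1,\tfrac12)$, $(\tfrac12,1,1)$ and $(2,\tfrac14,2)$, which are independent.

For (R3), take rules $a\to a\,(k+1-a)$ and $\pi_a\propto2^a$. Then $r=\mathbf 1$, and $S$ is diagonal with distinct entries $2^{2a-k-1}$. The vectors $S^jr$ form an invertible Vandermonde matrix.

**Exact moments.** Equation (4) and Lemma 2 show that BlindUnmix returns a change of basis of $\theta$. Moreover, (R1)–(R3) can be read from $P_1,P_2,P_3$; for (R2), use $\Pi(u+v)=\Pi(\ell*r)$. Any competitor with the same moments therefore satisfies them too. It has the same $p$, and it is a change of basis of the same output.

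**Empirical moments.** Let $\gamma$ be the minimum of the following quantities:

- the number $1$;
- the $k$th singular values of $O$ and $P_2$;
- the least singular value of $[\ell,\ r,\ \ell*r]$;
- the least singular value of $M_p$, minimized over $p\in[0,1]$.

The last quantity is positive by Lemma 2 and compactness. None of them depends on $q$ or on the choice of orthonormal basis $U$.

With $N$ samples, an empirical distribution has expected Euclidean error at most $N^{-1/2}$. By McDiarmid's inequality, all three errors are at most
$$\xi=\frac{1+\sqrt{\log(3/\delta)}}{\sqrt N}$$
with probability at least $1-\delta$. By Wedin's theorem [19], the computed $\hat U$ is within $O(\sqrt k\,\xi/\gamma)$ of some valid $U$.

The rest of the algorithm consists of a bounded number of operations. Each is a tensor contraction, a norm, a pseudoinverse of a matrix of full column rank with least singular value at least $\gamma$, or a division by $\|\Pi u\|+\|\Pi v\|=\|\Pi(\ell*r)\|\ge\gamma$. A perturbation $E$ of such a matrix, with $\|E\|\le\gamma/2$, changes its pseudoinverse by $O(\|E\|/\gamma^2)$ [19]. All intermediate quantities have norm at most $\operatorname{poly}(k,1/\gamma)$. So once $\xi$ is below an inverse polynomial, the output is within $\xi\operatorname{poly}(k,1/\gamma)$ of $\theta^G$.

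For the analysis, undo the change of basis. This leaves each $\hat\Psi_t$ unchanged, and we have $\|G\|\le1/\gamma$ and $\|G^{-1}\|\le\sqrt k$. Every column of $(\pi,B,O)$ is then estimated to within $\zeta=\xi\operatorname{poly}(k,d,1/\gamma)$ in $\ell_1$.

A topology with at most $L$ leaves composes at most $2L$ of these stochastic maps, each of $\ell_1$ operator norm one. Hence
$$\|\hat\Psi_t-\Psi_t\|_1\le(1+\zeta)^{2L}-1 .$$
For $\varepsilon\le1$, this is at most $\varepsilon$ when $\zeta\le\varepsilon/(4L)$, which gives the stated sample size. ∎
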